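# Generic Uniqueness of Gibbs Measures and a Weak-Feedback Sampling Method for Markov Random Image Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the phase transition of a positive, finite-valued Markov random field (MRF) can be removed by a feedback that multiplies each single-site update probability by a factor arbitrarily close to one. First, on $\mathbb Z^d$, $d\ge2$, the stationary positive continuous specifications with exactly one Gibbs measure form a dense $G_\delta$ set in the uniform topology. Uniqueness is among all Gibbs measures, stationary or not, and the feedback may have infinite range. Second, on $\mathbb Z^2$, every bounded finite-range energy, homogeneous or not and at any positive temperature, admits an arbitrarily weak finite-range feedback under which the Metropolis algorithm on $n$ pixels mixes in $O(n\log n)$ steps. This feedback need not be stationary. For stationary finite-range models, both feedbacks can be made to reproduce, to any given accuracy, the histogram and finitely many other local statistics of any prescribed stationary Gibbs measure.

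## 1 Introduction

We ask whether the phase transition of a MRF can be avoided without noticeably changing its local behavior.

When a texture is synthesized from a low-temperature MRF by single-site relaxation, a few gray-levels tend to take over the image. Suwa and Sugimoto [1] tried to prevent this while keeping positivity, which the exchange algorithm [2] gives up. They multiplied the Metropolis proposal by a factor that pulls the histogram toward that of a given image. Their chain is designed to have the original Gibbs distribution as its limit, so it can only postpone the takeover. To prevent it, the limit must change, and the question is how small a change suffices.

We measure the change strictly: each update probability, *at every site and for every image*, may be multiplied only by a factor close to one. If only the mean energy per site had to be nearly preserved, one could delete the couplings along a sparse grid. That is not allowed here.

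For stationary perturbations of a fixed range the task is impossible in general. The two chessboard phases of the low-temperature antiferromagnet survive all small perturbations of this kind [3]. The classical convexity argument [4], [5, Chapter 16] gives a generic interaction a unique *stationary* Gibbs measure, but it says nothing about periodic phases, rigid interfaces or aperiodic order. Weak long-range perturbations are known to destabilize particular phase diagrams and order parameters [6], [7], [8], and quenched disorder rounds first-order transitions in the plane [9]. Rapid mixing is known for models that already have good spatial mixing [10], and recent work on the Potts model reaches its critical point [11]. We know of no earlier result that gives generic uniqueness among all Gibbs measures, or rapid mixing arbitrarily near every planar MRF in the strict sense above.

We prove both. The main tool, Lemma 2, shows that an arbitrary local modification of the energy can be imitated *exactly*, as seen from outside, by a very weak feedback in a collar around it. Its proof adapts the discounted recursion of dynamic programming [12], which is also related to weighted pressure [13]. We also use markers in the manner of ergodic theory [14], and an entropy subadditivity inequality of Brascamp–Lieb type [15] that plays the role of correlation rounding [16].

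## 2 Gibbs Random Image Model

Let $\Lambda$ be a finite set of at least two gray-levels and let $\Omega=\Lambda^{\mathbb Z^d}$. Distances are taken in the maximum norm, and $Q_t=\{s:|s|\le t\}$. We write $|f|_\infty$ for the supremum norm and $\|\cdot\|_{TV}$ for total variation distance.

An *energy* is a formal sum $U=\sum_cV_c(x_c)$ over finite sets $c$, called cliques. It has *range* at most $\rho\ge1$ if $V_c=0$ whenever $\operatorname{diam}c>\rho$. Its *strength* is $\sup_s\sum_{c\ni s}|V_c|_\infty$. For an energy or a function $F$, put

$$\operatorname{osc}_sF=\sup\{|F(x)-F(y)|:x=y\text{ off }s\},\qquad \|F\|=\sup_s\operatorname{osc}_sF .$$

Let $x^{s,\lambda}$ be $x$ with the level at $s$ replaced by $\lambda$. The local characteristics are $p_s^U(\lambda|x)\propto\exp(-U(x^{s,\lambda}))$, and they satisfy

$$e^{-\|F\|}\le p_s^{U+F}(\lambda|x)\big/p_s^U(\lambda|x)\le e^{\|F\|}.\tag{1}$$

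We write $\mathcal G(U)$ for the set of all Gibbs measures of $U$. Stationary means translation-invariant.

Let $\mathcal U$ be the completion under $\|\cdot\|$ of the stationary finite-range energies, modulo those of norm zero. Convergence in $\mathcal U$ is uniform convergence of local characteristics. By Sullivan's theorem [17], [18], $\mathcal U$ parametrizes all stationary positive continuous specifications. Its finite-range elements are the stationary positive MRF models.

## 3 Sampling from a MRF with Feedback

We call a perturbation $F$ with small $\|F\|$ a *weak feedback*. The first theorem says that a typical weak feedback leaves no phase transition of any kind.

**Theorem 1.** *Let $d\ge2$.*

*(a) The set of $U\in\mathcal U$ with exactly one Gibbs measure is a dense $G_\delta$ subset of $\mathcal U$.*

*(b) Let $U$ be stationary and of finite range, and let $\pi\in\mathcal G(U)$ be stationary. For every finite set $\Delta$ and $\varepsilon>0$ there is $F\in\mathcal U$ with $\|F\|<\varepsilon$ such that $U+F$ has a unique Gibbs measure $\nu$, and $\|\nu_\Delta-\pi_\Delta\|_{TV}<\varepsilon$.*

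The measure $\pi$ need not be ergodic. It may be any mixture of stationary phases.

### 3.1 A Metropolis Sampler with Weak Feedback

Let $S\subset\mathbb Z^2$ be an image of $n\ge2$ pixels. Choose $s\in S$ and $\lambda\in\Lambda$ uniformly, and move from $x$ to $y=x^{s,\lambda}$ with probability

$$\min\left[1,\;e^{U(x)-U(y)}\,e^{F(x)-F(y)}\right].\tag{2}$$

The last exponential is the feedback. It lies in $[e^{-\|F\|},e^{\|F\|}]$, and it reads a bounded number of pixels when $F$ has finite range. The stationary law is $\mu\propto e^{-U-F}$.

**Theorem 2.** *Fix $\Lambda,\rho,J$ and $0<\varepsilon\le1/2$. There are $c,C>0$ with the following property. For every $S\subset\mathbb Z^2$ and every energy $U$ on $S$ of range at most $\rho$ and strength at most $J$, there is an energy $F$ on $S$ with $\|F\|\le\varepsilon$ and range at most $\exp(C_0\varepsilon^{-1}\log\varepsilon^{-1})$, where $C_0=C_0(\Lambda,\rho,J)$, such that:*

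*(a) For finite $\Delta\subset V\subset S$, the Gibbs distributions of $U+F$ in $V$ under any two boundary conditions have $\Delta$-marginals within $C|\Delta|e^{-c\operatorname{dist}(\Delta,S\setminus V)}$ in total variation. In particular, the Gibbs measure is unique.*

*(b) If $|S|=n<\infty$, then for all functions $f$,*

$$\operatorname{Ent}_\mu f^2\le C\sum_{s,\lambda}\mu\big[(f(x^{s,\lambda})-f(x))^2\big],\tag{3}$$

*where $\operatorname{Ent}g=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. From every initial image, the sampler (2) is within $\eta\le1/2$ of $\mu$ in total variation after $Cn\log(n/\eta)$ steps.*

*If $S=\mathbb Z^2$ and $U$ is stationary, $F$ can be taken periodic.*

No symmetry, monotonicity or homogeneity is assumed. The theorem thus covers planar spin glasses with bounded couplings, and posterior distributions with bounded local data terms.

For a boundary image $\tau$, let $U^\tau$ be the energy on $S$ obtained by fixing $x=\tau$ off $S$. The two theorems combine as follows.

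**Theorem 3.** *Let $U$ be a stationary finite-range energy on $\mathbb Z^2$, let $\pi\in\mathcal G(U)$ be stationary, let $\Delta$ be finite and let $\varepsilon>0$. There are $L,c,C>0$ such that for every finite $S$ and every $\tau$ there is a feedback $F$ on $S$ with $\|F\|\le\varepsilon$ and range at most $L$, for which:*

- *$U^\tau+F$ satisfies (a) and (b) of Theorem 2;*
- *whenever $s+Q_L\subset S$, the law of $x_{s+\Delta}$ under $\mu\propto e^{-U^\tau-F}$ is within $\varepsilon$ of $\pi_\Delta$ in total variation.*

The proofs are given in the APPENDIX.

## 4 Application to the MLL Model

The multilevel logistic (MLL) model used in [1] is a ferromagnetic Potts model. At low temperature it has $|\Lambda|$ stationary pure phases. In each of them one level dominates and every other level has a small probability $b$. Every histogram whose entries are all at least $b$ is therefore the one-site marginal of a mixture $\pi$ of these phases.

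Apply Theorem 3 to this mixture with $\Delta=\{0\}$, on a large square image. The expected relative frequencies are within $\varepsilon+o(1)$ of the target. Their variances are $O(1/n)$, because (3) implies the corresponding Poincaré inequality. So after $O(n\log n)$ steps, and at each later time, the image has nearly the prescribed histogram with high probability, whatever the initial image was. By (1), its local characteristics are within a factor $e^{\pm\varepsilon}$ of those of the MLL model.

This is the behavior sought in [1], obtained in equilibrium. Our constants are far too large for practical use, and we report no experiments.

## 5 Conclusions

We have shown that uniqueness of the Gibbs measure is generic among stationary specifications, and that every positive planar MRF with bounded interactions is uniformly close to a rapidly mixing one. Three questions remain open. We have not proved Theorem 2 for $d\ge3$. We have not made its feedback stationary. We also do not know whether Theorem 1 holds in the smaller space of absolutely summable interactions with its stronger norm.

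## APPENDIX

We begin with two lemmas. In a sum over $x_D$, the symbol $U$ stands for the sum of the potentials whose cliques meet $D$.

**Definition 1.** Let $\nu p_s^U$ be the law obtained from $\nu$ by resampling site $s$ with $p_s^U$. We call $\nu$ *$\eta$-Gibbs for $U$* if $\|\nu p_s^U-\nu\|_{TV}\le\eta$ for all $|s|\le1/\eta$.

By (1), a Gibbs measure of $U+F$ is $\eta$-Gibbs for $U$ whenever $\|F\|\le\eta$.

**Lemma 1.** *If $U\in\mathcal U$ and a weakly open set of measures contains $\mathcal G(U)$, then it contains all $\eta$-Gibbs measures for some $\eta>0$.*

*Proof.* The kernels $p_s^U$ are continuous. A weak limit of $\eta$-Gibbs measures as $\eta\to0$ is therefore invariant under all of them, and so is Gibbs [5, Theorem 1.33]. The claim follows by compactness. ∎

**Lemma 2 (imitation).** *Let $U$ have range at most $\rho$ and strength at most $J$. Let $\Gamma$ be finite, $T$ a function of $x_\Gamma$, and $W$ a function of finitely many sites. Let $r\ge1$ be an integer, let $\log(r(1+|T|_\infty))\le\ell\le r$, and put $D=\Gamma+Q_{(r+1)\rho}$. There is a function $F$ such that*

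$$\sum_{x_D}e^{-U-W-F}=\sum_{x_D}e^{-U-W-T}\quad\text{for every configuration off }D,\tag{A1}$$

$$|F|_\infty\le|T|_\infty,\qquad \operatorname{osc}_sF\le\frac{4J\ell+2}{r}+2\ell\operatorname{osc}_sW.\tag{A2}$$

*It does not depend on $x_\Gamma$. It depends only on sites in $D+Q_\rho$ and sites on which $W$ depends.*

*Proof.* Put $D_i=\Gamma+Q_{i\rho}$ and $U_i=\sum_{c\cap D_i\ne\emptyset}V_c$. Define

$$L_ih=\log\sum_{x_{D_i\setminus D_{i-1}}}e^{h-(U_i-U_{i-1})},\qquad Z_0=\log\sum_{x_\Gamma}e^{-U_0-W-T},\qquad Y_0=\log\sum_{x_\Gamma}e^{-U_0-W}.$$

Let $\theta_i=\theta=\ell/r$ for $i\le r$, and let $\theta_{r+1}=1$. For $1\le i\le r+1$ put

$$Z_i=L_iZ_{i-1},\qquad f_i=\theta_i(Z_i-L_iY_{i-1}),\qquad Y_i=L_iY_{i-1}+f_i,$$

and set $F=-\sum_if_i$. The assertions about dependence follow from these formulas. Since $f_i$ does not depend on $x_{D_i}$, induction gives

$$Y_i=\log\sum_{x_{D_i}}e^{-U_i-W+f_1+\dots+f_i},\qquad Z_i=\log\sum_{x_{D_i}}e^{-U_i-W-T}.$$

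As $Y_{r+1}=Z_{r+1}$, we obtain (A1).

Each $L_i$ is nonexpansive in the supremum norm, and $Z_i-Y_i=(1-\theta_i)(L_iZ_{i-1}-L_iY_{i-1})$. Hence

$$|f_i|_\infty\le\theta_i(1-\theta)^{i-1}|T|_\infty .$$

Summing over $i$ gives the first bound in (A2). It also gives $\operatorname{osc}_sf_{r+1}\le2e^{-\ell}|T|_\infty\le2/r$.

Now let $s\notin D_i$. We have $\operatorname{osc}_sL_ih\le\operatorname{osc}_sh+\operatorname{osc}_s(U_i-U_{i-1})$, and $Y_i$ is a convex combination of $Z_i$ and $L_iY_{i-1}$. By induction, each of $Z_i$, $L_iY_{i-1}$ and $Y_i$ has oscillation at $s$ at most

$$\operatorname{osc}_sW+2\sum_{c\ni s,\;c\cap D_i\neq\emptyset}|V_c|_\infty\le\operatorname{osc}_sW+2J\,\mathbf 1\{s\in D_{i+1}\}.$$

Thus, for every $s$ and $i\le r$,

$$\operatorname{osc}_sf_i\le2\theta\operatorname{osc}_sW+4J\theta\,\mathbf 1\{s\in D_{i+1}\setminus D_i\}.$$

The indicator is nonzero for at most one $i$. Summing proves (A2). ∎

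### (Proof of Theorem 1)

We first build an inclusion which is invisible from outside and whose core ignores the boundary condition. Write $\mathbb E_V$ for expectation under the Gibbs distribution of $U$ in $V$.

**Lemma 3.** *Let $U$ be stationary and of finite range, and let $\pi\in\mathcal G(U)$. For large $R$ there is a function $\Phi$ of $x_{Q_{5R}}$ with $\|\Phi\|=O(R^{-1}\log R)$ and $|\Phi|_\infty=O(R^{d-1})$ such that, for every boundary condition and every function $g$ of $x_{Q_R}$,*

$$\mathbb E_{Q_{5R}}[e^{-\Phi}g]=\pi(g).$$

*Proof.* Let $Q=Q_{3R}$, and let $U^\partial$ be the sum of the potentials whose cliques meet both $Q$ and its complement. By the Gibbs property,

$$\pi(x_Q)\propto\exp\Big(-\sum_{c\subset Q}V_c-\varphi\Big),$$

where $\varphi$ depends only on $Q\setminus Q_{3R-\rho}$ and $|\varphi|_\infty=O(R^{d-1})$. Put $T=\varphi-U^\partial$. Under $U+T$, the variables in $Q$ have law $\pi_Q$ and are independent of the others.

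Apply Lemma 2 with this $T$, with $\Gamma=Q_{3R+\rho}\setminus Q_{3R-\rho}$, $W=0$, $r=\lfloor R/(2\rho)\rfloor$ and $\ell=O(\log R)$. It gives $F_1$, and $D+Q_\rho\subset Q_{4R}\setminus Q_{2R}$. By (A1), $x_{Q_R}$ has law $\pi_{Q_R}$ under $U+F_1$, given any configuration off $Q_{4R}$.

Apply Lemma 2 again with the same $r$, with $\Gamma=Q_{4R}$, $W=F_1$ and $T=-F_1$. It gives $F_2$, depending only on $Q_{5R}\setminus Q_{4R}$, with $\mathbb E_{Q_{5R}}e^{-F_1-F_2}=1$. The last term of (A2) vanishes off $\Gamma$, so $\|F_2\|=O(R^{-1}\log R)$. Since $F_2$ does not affect the conditional law in $Q_{4R}$, we may take $\Phi=F_1+F_2$. ∎

For a cylinder event $A$, let $\omega_A(U)$ be the length of the interval $\{\nu(A):\nu\in\mathcal G(U)\}$.

**Lemma 4.** *There is $c_d\in(0,1)$, depending only on $d$, with the following property. For every stationary finite-range $U$, cylinder event $A$ and $\varepsilon>0$, there is a stationary finite-range $F$ with $\|F\|\le\varepsilon$ and*

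$$\omega_A(U+F)\le(1-c_d)\,\omega_A(U)+4\varepsilon .$$

*Proof.* Fix a stationary $\pi\in\mathcal G(U)$ and a small $\delta>0$. We then let $R\to\infty$. The idea is to let the image itself mark the positions of a dilute gas of inclusions.

*Step 1: slots.* Fix levels $a\ne b$ and put $k=\rho+1$. Call $v$ a *slot* of $x$ if $x_u=a$ for $0<|u-v|<k$ and $x_u=b$ for $|u-v|=k$.

If $0<|v-v'|\le k$, then, because $d\ge2$, some site $u$ satisfies $0<|u-v|<k$ and $|u-v'|=k$. So $v$ and $v'$ cannot both be slots. Consequently, changing the level at a slot does not change the set of slots.

Put $N=R^{d-1/2}$. Choose $M\subset Q_{8R}\setminus Q_{6R}$ with

$$|M|\ge N,\qquad |M\cap(M+z)|=O(R^{d-1})\quad\text{for all }z\ne0 .$$

A random subset of density $R^{-1/2}$ has these properties with high probability. Indeed, each intersection count splits into two sums of independent indicators, so Chernoff's bound and a union bound apply.

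A *$z$-class* consists of a configuration and all those obtained from it by changing levels at its slots in $z+M$. On a $z$-class, the weights $e^{-U}$ make these levels independent with law $q=p_0^U(\cdot\,|\,x\equiv a)$. We write $\mathbb P_q,\mathbb E_q$ for this product law.

Choose a nonconstant $\psi:\Lambda\to[-\delta,\delta]$ with $\sum_\lambda q(\lambda)e^{\psi(\lambda)}=1$, and put

$$m_z(x)=\sum_{v\in z+M,\ v\text{ a slot}}\psi(x_v).$$

Then $\|m_z\|=O(\delta)$ and $\mathbb E_qe^{m_z}=1$.

Call a probability *negligible* if it is $O(e^{-cN})$, with constants independent of $R$, of $z$ and of the Gibbs measure considered. All measures below have single-site conditional probabilities bounded below by a constant. Take a fixed fraction of the sites of $z+M$ at mutual distances greater than $2k$, and compare with a binomial variable. This shows that $z+M$ contains at least $\beta N$ slots, for some $\beta>0$, except with negligible probability. We restrict attention to classes with that many slots.

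Since $\sum qe^{\psi/2}<1$, there is $\kappa>0$ with $\mathbb E_qe^{m_z/2}\le e^{-2\kappa N}$. Therefore

$$\mathbb P_q(m_z\ge-\kappa N)\le e^{-\kappa N},\qquad \mathbb E_q[e^{m_z};\,m_z\le\kappa N]\le e^{-\kappa N}.\tag{A3}$$

*Step 2: the feedback.* Let $\Phi_z$ be the translate to $z$ of the function in Lemma 3. Put $\alpha=1/(4\cdot37^d)$, $w=\alpha R^{-d}$, and

$$h_z=m_z-\Phi_z+\log w .$$

This depends only on $z+Q_{9R}$, and $|h_z-m_z|=O(R^{d-1})=o(N)$. Write $z'\sim z$ if $0<|z-z'|\le18R$. With $t^+=\max(t,0)$, define

$$G_z=\Big(h_z-\max_{z'\sim z}h_{z'}^+\Big)^+,\qquad G=\sum_zG_z,\qquad F=-G .$$

The energy $F$ is stationary and has finite range. If $z\sim z'$, then $G_z$ and $G_{z'}$ are not both positive. Hence, for each $x$, the number of positive terms with index in a box of radius $40R$ is bounded by a constant depending only on $d$. It follows that $\|F\|=O(\delta+R^{-1}\log R)$.

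On a $z$-class, every $h_{z'}$ with $z'\ne z$ varies by $O(R^{d-1})$, by the choice of $M$. Suppose $x,y$ lie in one $z$-class and $h_z(y)\le0$. Then $h_z^+(y)\le h_z^+(x)$, so $G_{z'}(x)-G_{z'}(y)\le O(R^{d-1})$ for $z'\neq z$. Only boundedly many of these differences are positive. Thus

$$G(x)-G(y)\le G_z(x)+O(R^{d-1}).$$

By (A3), $\mathbb P_q(h_z\le0)\ge1/2$. Averaging over such $y$ shows that, for every $\nu\in\mathcal G(U+F)$ and every event $E$,

$$\nu(E\mid z\text{-class})\le e^{O(R^{d-1})}\,\mathbb E_q[\mathbf 1_Ee^{G_z}].\tag{A4}$$

We use (A4) twice. Since $e^{G_z}\le e^{O(R^{d-1})}(1+e^{m_z})$, (A3) shows that

$$\nu(|m_z|\le\kappa N)\ \text{ is negligible.}\tag{A5}$$

If $z'\sim z$ and $m_z,m_{z'}>\kappa N$, then $G_z\le m_z-\kappa N+O(R^{d-1})$. Together with (A5) and $\mathbb E_qe^{m_z}=1$, this shows that

$$\nu(h_z>0,\ h_{z'}>0)\ \text{ is negligible for }z'\sim z.\tag{A6}$$

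*Step 3: the probability of an inclusion.* Fix $z$, and let $\mathcal N_z$ consist of $z$ and all $z'\sim z$. Put

$$\mathrm{Off}_z=\{h_{z'}\le0\text{ for all }z'\in\mathcal N_z\},\qquad \mathrm{On}_z=\{h_z>0,\ h_{z'}\le0\text{ for all }z'\sim z\}.$$

Define $G^\circ$ like $G$, but with the indices in $\mathcal N_z$ deleted from the sum and from all maxima. Then $G^\circ$ does not depend on the sites of $z+Q_{9R}$, and $G-G^\circ$ is a local function. Moreover,

$$G=G^\circ\ \text{ on }\mathrm{Off}_z,\qquad G=G^\circ+h_z\ \text{ on }\mathrm{On}_z.\tag{A7}$$

Let $\nu^\circ\propto e^{G^\circ-G}\nu$. This is a Gibbs measure of $U-G^\circ$, so its conditional laws in $z+Q_{9R}$ are those of $U$. Put $\nu^z=e^{m_z-\Phi_z}\nu^\circ$. Average first over the slots in $z+M$, and then apply Lemma 3. We find that $\nu^z$ is a probability measure which agrees with $\pi$ on $z+Q_R$.

For $z'\in\mathcal N_z$, the energy $G^\circ$ varies by $O(R^{d-1})$ on a $z'$-class. So does $m_z-\Phi_z$ when $z'\ne z$. Hence the conditional laws of $\nu^\circ$ and $\nu^z$ on a $z'$-class are at most $e^{O(R^{d-1})}\mathbb P_q$. The one exception is $\nu^z$ on a $z$-class, where the bound is $e^{O(R^{d-1})}e^{m_z}\mathbb P_q$. By (A3) and a union bound,

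$$\nu^\circ(\mathrm{Off}_z)=1-o(1),\qquad\nu^z(\mathrm{On}_z)=1-o(1).$$

By (A7), there is one constant $Z$ such that $\nu=Z\nu^\circ$ on $\mathrm{Off}_z$ and $\nu=Zw\,\nu^z$ on $\mathrm{On}_z$. Therefore, uniformly in $\nu$ and $z$,

$$\nu(\mathrm{On}_z)=(1+o(1))\,w\,\nu(\mathrm{Off}_z),\qquad \nu(A\mid\mathrm{On}_z)=\pi(A)+o(1),\tag{A8}$$

where the second statement holds if $A$ is determined in $z+Q_R$.

By (A6) and (A8), $\nu(h_z>0)\le2w$ for every $z$. Since $|\mathcal N_z|\le(37R)^d$, we get $\nu(\mathrm{Off}_z)\ge1/2$, and then $\nu(\mathrm{On}_z)\ge w/3$.

*Step 4: contraction.* The events $\mathrm{On}_z$ with $|z|\le R/2$ are disjoint. Let $E$ be their union. Then

$$\nu(E)\ge c_d:=\alpha/3,\qquad \nu(E^c)\ge\nu(\mathrm{Off}_0)\ge1/2,\qquad \nu(A\mid E)=\pi(A)+o(1).$$

The event $E$ is determined by the signs of $O(R^d)$ of the $h_z$, and a change at one site moves each of these by $O(1)$. By (A5), the probability that a change at a given site can alter $\mathbf 1_E$ is negligible. Hence $\nu'=\nu(\cdot\mid E^c)$ satisfies

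$$\|\nu'p_s^U-\nu'\|_{TV}\le\|F\|+o(1)\quad\text{for all }s.$$

Let $\Theta=\{\mu(A):\mu\in\mathcal G(U)\}$, an interval containing $\pi(A)$. Choose $\delta$ small and then $R$ large. Then $\|F\|\le\varepsilon$, and by Lemma 1 the number $\nu'(A)$ is within $\varepsilon$ of $\Theta$. Since

$$\nu(A)=\nu(E)\,\nu(A\mid E)+(1-\nu(E))\,\nu'(A),$$

every $\nu(A)$ is within $2\varepsilon$ of the interval $\pi(A)+(1-c_d)(\Theta-\pi(A))$. ∎

We now prove (a). For each cylinder event $A$ and integer $j\ge1$, the set $\{U\in\mathcal U:\omega_A(U)<1/j\}$ is open by Lemma 1. To see that it is dense, start from a finite-range energy and apply Lemma 4 $i$ times. The energy moves by at most $i\varepsilon$, and afterwards

$$\omega_A\le(1-c_d)^i+4\varepsilon/c_d .$$

Choose $i$ large and then $\varepsilon$ small. The intersection of these countably many sets is exactly the set of energies with one Gibbs measure. Baire's theorem gives (a).

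For (b) we add a local version of the histogram feedback of [1]. Let $f_L(x)$ be the total variation distance between $\pi_\Delta$ and the empirical law of the patterns $x_{s+\Delta}$, $s\in Q_L$. Let $F_0$ be $\eta$ times the sum of all translates of $f_L$. Then $\|F_0\|\le\eta|\Delta|$, and we fix $\eta>0$ so that this is less than $\varepsilon/2$.

Let $\Psi(\nu)$ be the energy per site of $U$ minus the entropy per site. For a stationary finite-range energy, the stationary Gibbs measures are exactly the stationary minimizers of the corresponding functional [5, Theorem 15.39].

Tile $\mathbb Z^d$ by large cubes, put independent copies of the marginal of $\pi$ on them, and shift uniformly at random. The resulting measure $\nu'$ is ergodic, and its entropy is at least that of $\pi$. For large cubes,

$$\Psi(\nu')\le\Psi(\pi)+\eta\varepsilon/4,\qquad\|\nu'_\Delta-\pi_\Delta\|_{TV}\le\varepsilon/4 .$$

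By the ergodic theorem, $\nu'(f_L)\le\varepsilon/2$ for large $L$. Every stationary $\nu\in\mathcal G(U+F_0)$ then satisfies

$$\Psi(\pi)+\eta\,\nu(f_L)\le\Psi(\nu)+\eta\,\nu(f_L)\le\Psi(\nu')+\eta\,\nu'(f_L)\le\Psi(\pi)+\tfrac34\eta\varepsilon .$$

By convexity, $\|\nu_\Delta-\pi_\Delta\|_{TV}\le\nu(f_L)\le3\varepsilon/4$.

Finally, use (a) to choose $U_i\to U+F_0$ with unique Gibbs measures. These measures are stationary, so their limit points are stationary elements of $\mathcal G(U+F_0)$. Thus $F=U_i-U$ proves (b) for large $i$. ∎

### (Proof of Theorem 2)

We use the following known facts. Consider finitely many finite-valued variables with a positive joint law. Let $a_{ij}$ be the largest total variation change in the conditional law of variable $i$ caused by changing variable $j$. Suppose that all row and column sums of $(a_{ij})$ are at most $1/2$.

- **(D1)** Fix some of the variables in two different ways. The two laws of a set $A$ of other variables are within $2\sum_{i\in A}2^{-t_i}$ in total variation. Here $t_i$ is the distance from $i$ to the fixed variables in the dependency graph. This is Dobrushin's comparison theorem [5, Theorem 8.20].
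- **(D2)** For $f\ge0$, $\operatorname{Ent}f\le C\sum_i\mathbb E\operatorname{Ent}(f\mid\text{all variables but }i)$, where $C$ depends only on a lower bound for the single-variable conditional probabilities [19, Theorem 2].

We also need to decorrelate a few pieces of a region by a weak, short-range feedback. Below, $H$ is Shannon entropy, $\mathcal I$ is mutual information and $\mathrm{KL}$ is relative entropy.

**Lemma 5.** *Let $U$ be an energy of strength at most $J$ on a finite set $B$. Let the sets $I$ form a family of disjoint subsets of $B$, and let $0<\delta\le1/2$. There is $W=\sum_IW_I(x_I)$ with $\|W\|\le4J\delta$ such that, under $\mu\propto e^{-U-W}$,*

$$\sum_I\mathcal I(x_I;x_\Gamma)\le H(x_\Gamma)/\delta\quad\text{for every }\Gamma\subset B .$$

*Proof.* Let $\mu$ maximize $K(\mu)=H(\mu)-\delta\sum_IH(\mu_I)-\mu(U)$.

This measure has full support. Otherwise some $x$ of mass zero differs at one site from a configuration of positive mass, and $\mu_I(x_I)=0$ for at most one $I$. Moving a small mass $t$ to $x$ would increase $K$ by at least $(1-\delta)t\log(1/t)-O(t)>0$.

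The first-order condition now gives $\mu\propto e^{-U-W}$ with $W_I=-\delta\log\mu_I$. For $s\in I$,

$$\operatorname{osc}_sW=\delta\operatorname{osc}_s\log\mu_I\le\delta\operatorname{osc}_s\log\mu\le\delta(2J+\operatorname{osc}_sW),$$

so $\|W\|\le4J\delta$. Substituting the first-order condition into $K$ gives, for every $\mu'$,

$$0\ge K(\mu')-K(\mu)=\delta\sum_I\mathrm{KL}(\mu'_I\|\mu_I)-\mathrm{KL}(\mu'\|\mu).$$

Take $\mu'=\mu(\cdot\mid x_\Gamma)$ and average over $x_\Gamma$. ∎

Give each site outside $S$ a single allowed level, and merge $\rho\times\rho$ blocks into single sites. We may then assume that $U$ is an energy of range $1$ on $\mathbb Z^2$, with bounded alphabets and bounded strength. The bound on $\|F\|$ and statement (a) pass back to the original sites. For (a), first shrink $V$ to a union of blocks by conditioning. We shall prove (3) directly for the original sites.

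Let $R$ be large in terms of $\Lambda,\rho,J$. With a small constant $\gamma>0$ chosen below, put

$$\delta=(\log R)^{-3},\qquad g=\lfloor\gamma\log R\rfloor,\qquad r_1=\lceil(\log R)^3\rceil,\qquad r_2=\lfloor g/5\rfloor .$$

We construct a weakly dependent model by cutting almost all couplings along a grid. We then imitate the cuts by Lemma 2.

*Step 1: choosing gaps.* Divide $\mathbb Z^2$ into $R\times R$ *cells*, and call the common side of two cells a *seam*. In the middle third of each side of each cell, mark at least $R/(4g)$ disjoint intervals of $g$ boundary sites. Use the same positions on both sides of each seam.

For a cell $B$, let $U^B=\sum_{c\subset B}V_c$. Apply Lemma 5 to $U^B$ and the marked intervals of $B$, obtaining $W^B$ and $\mu^B$.

On each seam $e$, choose one position uniformly and independently. The two intervals facing each other there form the *gap* $P_e$. If $I_1,\dots,I_4$ are the chosen intervals of $B$, then

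$$\mathrm{KL}\Big(\mu^B_{I_1\cup\dots\cup I_4}\,\Big\|\,\bigotimes_i\mu^B_{I_i}\Big)=\sum_{i=2}^4\mathcal I(x_{I_i};x_{I_1\cup\dots\cup I_{i-1}}).$$

By Lemma 5, the expectation of this quantity is $O(g^2/(\delta R))\le R^{-3/4}$. It therefore exceeds $R^{-1/2}$ with probability at most $R^{-1/4}$. This event is independent of the corresponding events of all cells except the four adjacent ones. By the Lovász local lemma [20] and compactness, the gaps can be chosen so that it occurs in no cell.

In the stationary case, use the same $W^B$ in all cells and choose the gaps with period two cells in each direction. A union bound over four cells then suffices, and the rest of the construction is periodic.

Pinsker's inequality bounds the total variation distance of the two measures above by $R^{-1/4}$. The product measure gives each configuration probability at least $e^{-C_1g}$, with $C_1=C_1(\Lambda,\rho,J)$. Choose $\gamma$ so that $e^{C_1g}\le R^{1/8}$. Then

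$$\chi_B:=\log\frac{\mu^B_{I_1\cup\dots\cup I_4}}{\prod_i\mu^B_{I_i}}\quad\text{satisfies}\quad|\chi_B|_\infty\le2R^{-1/8}.\tag{A9}$$

*Step 2: the slit model.* Form $U^*$ from $U$ by two changes. Add the terms $W^B_I$ of all unchosen intervals. Remove every clique that meets several cells and is not contained in a gap. Then

$$U^*=\sum_B(U^B+W^B)+\sum_eK_e(x_{P_e}),$$

where $K_e$ consists of the retained cliques across $e$, minus the two terms $W_I$ of the chosen intervals.

Put $y_e=x_{P_e}$. Given $y$, the cells are independent. Summing them out leaves the weight

$$\prod_e\xi_e(y_e)\prod_Be^{\chi_B(y)},\tag{A10}$$

with positive single-variable factors $\xi_e$. Each $y_e$ interacts with six others. By (A9), all influences are $O(R^{-1/8})$, so (D1) and (D2) apply to $y$. Its conditional probabilities are bounded below in terms of $R,\Lambda,\rho,J$.

*Step 3: imitating the slits.* For a corner $j$ of the grid, let $\Gamma_j$ be the cross formed by the sites adjacent to the four seams leaving $j$. Each arm runs up to and including the first pair of sites of its gap.

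Every removed clique and every unchosen interval lies in exactly one cross. Let $T_j$ be minus the sum of the removed potentials in $\Gamma_j$, and let $W_j$ be the sum of the added terms there. Then

$$U^*=U+\sum_j(W_j+T_j).$$

A single use of Lemma 2 would need a collar wider than the gaps, so we use it twice. Write $T_j=T'+T''$, where $T''$ collects the cliques within distance $3r_1$ of a gap. Let $\Gamma',\Gamma''$ be the unions of the cliques in $T',T''$. We have $|T'|_\infty=O(R)$ and $|T''|_\infty=O(r_1)$.

First apply Lemma 2 to the energy $U+T''$, with $W=W_j$, $T=T'$, $r=r_1$ and $\ell=O(\log R)$. It gives $F'$ and $D'$, with

$$\|F'\|=O\Big(\frac{\log R}{r_1}+\delta\log R\Big)=O\big((\log R)^{-2}\big).$$

Next apply it to the energy $U$, with $W=W_j+F'$, $T=T''$, $r=r_2$ and $\ell=O(\log\log R)$. It gives $F''$ and $D''$, with

$$\|F''\|=O\Big(\frac{\log\log R}{\log R}\Big).$$

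Put $F_j=W_j+F'+F''$ and $D_j=D'\cup D''$. The second identity (A1), followed by the first, gives

$$\sum_{x_{D_j}}e^{-U-F_j}=\sum_{x_{D_j}}e^{-U-W_j-F'-T''}=\sum_{x_{D_j}}e^{-U-W_j-T_j}.\tag{A11}$$

Let $E_j=\Gamma_j\cup(\Gamma'+Q_{r_1+2})\cup(\Gamma''+Q_{r_2+2})$. This set contains $D_j+Q_1$ and all sites on which $F_j,W_j,T_j$ depend.

The sets $E_j$ are pairwise disjoint. Indeed, two crosses come within $R/4$ of each other only near a common gap. There their ends are $g-1>2(r_2+2)$ apart, and the wider neighborhoods $\Gamma'+Q_{r_1+2}$ stop at least $r_1$ short of the gap.

Set $F=\sum_jF_j$. It has range at most $2R$, and $\|F\|=O(\log\log R/\log R)$. Taking $\log R$ to be a large multiple of $\varepsilon^{-1}\log\varepsilon^{-1}$ gives the stated bounds on norm and range.

Disjointness and (A11) have two consequences for a finite-volume Gibbs distribution of $U+F$, and for any collection of indices $j$ whose sets $E_j\cap S$ lie in the volume.

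- Replacing these $F_j$ by $W_j+T_j$ does not change the law off $\bigcup D_j$.
- Given the configuration off $\bigcup D_j$, the variables $x_{D_j}$ are independent under $U+F$, and the law of $x_{D_j}$ depends only on $E_j\setminus D_j$.

Thus a sample for $U+F$ is obtained by sampling the modified energy and then resampling each $D_j$ locally.

*Step 4: proof of (a).* Let $t=\operatorname{dist}(\Delta,S\setminus V)$. We may assume $t\ge20R$. Make the replacement above for all $j$ with $E_j\cap S\subset V$. The modified energy agrees with $U^*$ on the union of the cells within distance $t-5R$ of $\Delta$.

Condition on the sites outside this union and on the gaps along its boundary. The remaining gap variables then have the weight (A10). By (D1), any two such conditionings can be coupled so that all gaps within $5R$ of $\Delta$ agree, except with probability $C|\Delta|e^{-ct}$. On the event of agreement, use the same samples for the nearby cells, and then for the sets $D_j$ meeting $\Delta$. The two images agree on $\Delta$, which proves (a).

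*Step 5: proof of (b).* Let $S$ be finite. By Steps 2 and 3, a sample of $\mu$ can be written as $x=X(y,u)$. Here $y$ has the law (A10), and $u$ is a family of independent variables, independent of $y$, one for each cell and each $D_j$ meeting $S$.

A change in coordinate $i$ of $(y,u)$ changes $x$ only in a box $\Delta_i$ of side $O(R)$. Each site lies in boundedly many of these boxes. By (D2) and the tensorization of entropy,

$$\operatorname{Ent}_\mu f^2\le C\sum_i\mathbb E\operatorname{Ent}\big(f^2\circ X\mid\text{all coordinates but }i\big)\le C\sum_i\mathbb E\operatorname{Ent}\big(f^2\mid x_{S\setminus\Delta_i}\big).$$

The second inequality holds because $x_{S\setminus\Delta_i}$ is a function of the coordinates other than $i$, and expected conditional entropy decreases under finer conditioning.

Each conditional law in $\Delta_i$ involves boundedly many original sites. Its density with respect to the uniform law is bounded above and below. By comparison with the uniform law, it satisfies (3) in $\Delta_i$ with a uniform constant. Summing over $i$ proves (3).

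The acceptance probabilities in (2) are bounded below, so the chain has logarithmic Sobolev constant $\alpha_{LS}\ge c/n$. It is reversible, its holding probabilities are at least $1/|\Lambda|$, and $\min_x\mu(x)\ge e^{-Cn}$. A reversible chain with holding probabilities bounded below mixes to accuracy $\eta$ in

$$O\Big(\alpha_{LS}^{-1}\big(1+\log\log(1/\min_x\mu(x))+\log(1/\eta)\big)\Big)$$

steps [21, Section 3]. This is $O(n\log(n/\eta))$. ∎

### (Proof of Theorem 3)

Assume $\varepsilon\le1$. By Theorem 1(b), Lemma 1 and the density of finite-range energies in $\mathcal U$, there is a stationary finite-range $U'$ with $\|U'-U\|<\varepsilon/2$ such that every $\nu\in\mathcal G(U')$ satisfies $\|\nu_\Delta-\pi_\Delta\|_{TV}<\varepsilon$. By Lemma 1 again, the same holds for all $\eta$-Gibbs measures of $U'$, for some $\eta\le\varepsilon/2$.

Apply Theorem 2 to $(U')^\tau$ with accuracy $\eta$, obtaining $F'$, and put

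$$F=(U'-U)^\tau+F' .$$

Then $\|F\|\le\varepsilon$. Its range and the constants in (a) and (b) are bounded independently of $S$ and $\tau$.

Extend $\mu$ by $\tau$ outside $S$. If $s+Q_{1/\eta}\subset S$, its translate by $-s$ is $\eta$-Gibbs for $U'$. It remains to take $L$ larger than $1/\eta$ and the range of $F$, with $\Delta\subset Q_L$. ∎

## References

[1] M. Suwa and S. Sugimoto: A New Relaxation-Type Sampling Method for Markov Random Image Fields, Ritsumeikan University.

[2] G. R. Cross and A. K. Jain: Markov random field texture models, *IEEE Trans. Pattern Anal. Machine Intell.*, Vol. 5, pp. 25–39 (1983).

[3] S. A. Pirogov and Ya. G. Sinai: Phase diagrams of classical lattice systems, *Theor. Math. Phys.*, Vol. 25, pp. 1185–1192 (1975).

[4] G. Gallavotti and S. Miracle-Sole: Statistical mechanics of lattice systems, *Commun. Math. Phys.*, Vol. 5, pp. 317–323 (1967).

[5] H.-O. Georgii: *Gibbs Measures and Phase Transitions*, 2nd ed., De Gruyter (2011).

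[6] A. C. D. van Enter: A note on the stability of phase diagrams in lattice systems, *Commun. Math. Phys.*, Vol. 79, pp. 25–32 (1981).

[7] A. D. Sokal: More surprises in the general theory of lattice systems, *Commun. Math. Phys.*, Vol. 86, pp. 327–336 (1982).

[8] M. Biskup, L. Chayes and S. A. Kivelson: On the absence of ferromagnetism in typical 2D ferromagnets, *Commun. Math. Phys.*, Vol. 274, pp. 217–231 (2007).

[9] M. Aizenman and J. Wehr: Rounding effects of quenched randomness on first-order phase transitions, *Commun. Math. Phys.*, Vol. 130, pp. 489–528 (1990).

[10] F. Martinelli, E. Olivieri and R. H. Schonmann: For 2-D lattice spin systems weak mixing implies strong mixing, *Commun. Math. Phys.*, Vol. 165, pp. 33–47 (1994).

[11] A. Blanca, R. Gheissari, H. Park and X. Zhang: Rapid mixing of Potts Glauber dynamics throughout uniqueness, arXiv:2610.42059 (2026).

[12] D. Blackwell: Discounted dynamic programming, *Ann. Math. Statist.*, Vol. 36, pp. 226–235 (1965).

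[13] D.-J. Feng and W. Huang: Variational principle for weighted topological pressure, *J. Math. Pures Appl.*, Vol. 106, pp. 411–452 (2016).

[14] M. Keane and M. Smorodinsky: Bernoulli schemes of the same entropy are finitarily isomorphic, *Ann. of Math.*, Vol. 109, pp. 397–406 (1979).

[15] E. A. Carlen and D. Cordero-Erausquin: Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities, *Geom. Funct. Anal.*, Vol. 19, pp. 373–405 (2009).

[16] P. Raghavendra and N. Tan: Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proc. SODA*, pp. 373–387 (2012).

[17] W. G. Sullivan: Potentials for almost Markovian random fields, *Commun. Math. Phys.*, Vol. 33, pp. 61–74 (1973).

[18] S. Barbieri, R. Gómez, B. Marcus, T. Meyerovitch and S. Taati: Gibbsian representations of continuous specifications: the theorems of Kozlov and Sullivan revisited, arXiv:2001.03880 (2020).

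[19] K. Marton: Logarithmic Sobolev inequalities in discrete product spaces, *Combin. Probab. Comput.*, Vol. 28, pp. 919–935 (2019). Theorem numbers follow arXiv:1507.02803.

[20] N. Alon and J. H. Spencer: *The Probabilistic Method*, 4th ed., Wiley (2016).

[21] P. Diaconis and L. Saloff-Coste: Logarithmic Sobolev inequalities for finite Markov chains, *Ann. Appl. Probab.*, Vol. 6, pp. 695–750 (1996).
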